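# A short proof of the capacity and dissipation limits of memories under persistent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A memory whose bits keep flipping must be repaired for as long as it is in use. Tanabe recently analysed classical binary Markov memories with independent symmetric noise and single-bit repair of bounded rate. In the limit of large size and long storage time, that work determined the largest reliable information density and the least entropy production at each lower density. Here we give a shorter proof of both limits under the same assumptions, which allow correlations, auxiliary states and time-dependent repair. The capacity bound follows from a tangent line to the binary entropy. That tangent line, with Jensen's and Hölder's inequalities, also gives the sharp dissipation bound, including its finite-time form with the original constant. Attainability, for an ideal repair rule whose internal cost is not counted, reduces to the ordinary decoding error of a linear code.

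Erasing information has a thermodynamic cost[1], and so does holding a system away from equilibrium. Horowitz, Zhou and England found the least dissipation needed to maintain a given distribution when control may be arbitrarily fast[2]. Coding theory determines how much information survives noise[3] and shows that unreliable components can store it reliably[4]. Tanabe[5] joined these questions by bounding the repair rate and optimizing over all encodings. The result is an exact storage capacity together with an exact minimum dissipation at each density below it.

The proof in ref. 5, the only earlier one known to us, bounds the dissipation separately on each edge of the hypercube. It introduces an implicitly defined Legendre transform of the repair cost and establishes a differential inequality for it. A second-derivative lemma then gives convexity in the entropy deficit, after which a contact point is located and the slope there is shown to be positive. The same lemma underlies the capacity bound.

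We avoid these steps by averaging first. When each edge is weighted by its log-likelihood ratio, the memory is summarized by one effective error probability. The argument behind Slater's companion to Jensen's inequality[6] bounds this probability in one line, and Hölder's inequality converts the bound into the sharp repair cost. We keep three ingredients of ref. 5: the edgewise entropy balance, the bound on the noise term, and the design of the attaining memory. The noise bound is the infinitesimal form of Mrs. Gerber's lemma[7,8]. All three are derived in full below, and no result of ref. 5 is assumed.

## Memory model and storage capacity

We work in the model of ref. 5. A Markov jump process $Z=(S,A)$ on a finite state space consists of a register $S\in\{0,1\}^M$ and auxiliary variables $A$. A uniform $K$-bit message $X$ determines the initial distribution but does not enter the generator. The message is read from $S$ alone during an interval $[0,\tau]$.

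For each bit, a separate noise channel flips that bit at rate $\lambda>0$ and changes nothing else. Every other transition that changes $S$ is called a repair and flips exactly one bit. In every state, the total repair rate of each bit is at most $r>0$. Subject to this cap, repair may depend on $Z$ and on time and may also change $A$. Transitions of $A$ alone are arbitrary.

The entropy production rate is the sum of $(F-B)\ln(F/B)$ over channels and unordered pairs of states, where $F$ and $B$ are the two opposing probability fluxes[9]. Its integral over the storage interval is $\Sigma_Z$. As in ref. 5, states are even under time reversal, the process is nonexplosive and the entropy balance is assumed to be well defined. Entropy $H$ and mutual information $I$ are in nats. We write

$$h(q)=-q\ln q-(1-q)\ln(1-q),\qquad h_2=\frac{h}{\ln2},\qquad \rho=\frac r\lambda,\qquad q_*=\frac1{2+\rho}.$$

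Fix $\lambda$ and $r$. A sequence of memories is *reliable at density* $R$ if $M\to\infty$, $K/M\to R$, $\lambda\tau\to\infty$, and the decoding error probability tends to zero uniformly on $[0,\tau]$. The first part of the theorem states that the supremum of such densities is

$$R_*=1-h_2(q_*). \tag{1}$$

The upper bound comes from a finite-time estimate. With $D(t)=\ln2-H(S_t\mid X)/M$ and $D_*=R_*\ln2$, every memory in the model satisfies

$$D(t)\le D_*+\big(D(0)-D_*\big)e^{-(2\lambda+r)t}. \tag{2}$$

## Minimum dissipation at fixed density

For $0<R<R_*$, define $q_R\in(q_*,1/2)$ by $h_2(q_R)=1-R$. The second part of the theorem states that

$$\inf\ \liminf_{M\to\infty}\frac{\Sigma_Z}{\lambda M\tau}=\Psi_\rho(R), \tag{3}$$

where the infimum runs over sequences reliable at density $R$, and

$$\Psi_\rho(R)=\psi(q_R),\qquad \psi(q)=(1-2q)\ln\frac{\rho(1-q)}{(\rho+2)q-1}. \tag{4}$$

As $R\uparrow R_*$, the gap $q_R-q_*$ is asymptotically proportional to $R_*-R$, because $h'(q_*)>0$. Equation (4) therefore gives

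$$\Psi_\rho(R)=\frac{\rho}{\rho+2}\ln\frac1{R_*-R}+O(1). \tag{5}$$

Along any sequence reliable at density $R_*$ itself, the normalized dissipation diverges.

The lower bound again has a finite-time form. Let $0<R_0<R_*$, and suppose that $\tau^{-1}\int_0^\tau I(X;S_t)\,dt\ge MR_0\ln2$. Then

$$\Sigma_Z\ge\lambda M\tau\,\Psi_\rho(R_0)-\theta\,\Delta H(S\mid X)+\Delta I(X;Z), \tag{6}$$

where $\Delta$ is the change over the interval. The constant $\theta>0$, defined in Methods, depends only on $\rho$ and $R_0$ and equals the constant $\theta_{R_0}$ of ref. 5.

The proof compares the memory with a single stationary bit that has error probability $q_{R_0}$ and is repaired at full speed. Per bit, noise injects at least as much entropy into the memory as into this reference bit. Repair must remove that entropy, up to a boundary term. Hölder's inequality shows that doing so costs at least as much, per unit of entropy, as it does in the reference bit.

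## Attainability with linear codes

Fix $0<R<R_*$ and a design parameter $q\in(q_*,q_R)$. Define a reverse repair rate $b$ by

$$(1-q)(\lambda+b)=q(\lambda+r). \tag{7}$$

Then $0<b<r$ and $\psi(q)=(1-2q)\ln(r/b)$.

Identify the messages with the words of a binary linear code of dimension $K$, and choose a leader of minimum weight in each coset. Every configuration $s$ is uniquely the sum of a codeword $\hat X(s)$ and a leader. The weight $d(s)$ of that leader is the distance from $s$ to the code. Following ref. 5, we decode by $\hat X$ and assign repair rate $r$ to flips that lower $d$ and rate $b$ to all other flips. This memory is autonomous and has no auxiliary variables. Its stationary distribution is

$$\pi(s)\propto\left(\frac q{1-q}\right)^{d(s)}. \tag{8}$$

A message is encoded by sampling from $\pi$ conditioned on decoding to that message.

One number controls both dissipation and lifetime. Write $s^i$ for $s$ with bit $i$ flipped, and let $\beta$ be the probability that $\hat X(S^i)\ne\hat X(S)$ when $S\sim\pi$ and $i$ is uniform. Let $\sigma_{\rm ss}$ be the stationary entropy production rate and $P_{\rm fail}$ the probability that the decoded message ever changes during $[0,\tau]$. We show that

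$$(1-\beta)\psi(q)\le\frac{\sigma_{\rm ss}}{\lambda M}\le\psi(q),\qquad P_{\rm fail}\le M(\lambda+r)\tau\beta. \tag{9}$$

If $P_e$ is the block error probability of the code on a binary symmetric channel with crossover probability $q$, then

$$\beta\le\frac{1-q}{q}\,\frac{P_e}{1-P_e}. \tag{10}$$

Some linear codes of dimension $\lfloor RM\rfloor$ have exponentially small $P_e$[10]. For these codes, $\beta\le e^{-cM}$ at all large $M$, with $c>0$ depending on $R$ and $q$. Hence $P_{\rm fail}\to0$ for $\lambda\tau\le e^{c'M}$, for any fixed $0<c'<c$. Letting $q$ approach $q_R$ attains equation (3). At fixed $q$ and polynomial storage times, independently repaired blocks of length $O(\ln M)$ suffice (Methods).

## Scope of the result

Equations (1)–(6) are the statements with the same numbers in ref. 5, with unchanged hypotheses and constants, and they have the same physical scope. The noise cannot be suppressed. Preparation, readout and the hardware that evaluates the repair rule are not charged. The lifetime exponent is guaranteed only at fixed $q<q_R$. We do not revisit the numerical examples of ref. 5 or its application to computation.

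# Methods

## Edge variables and entropy balance

Fix a time $t>0$ and a value of the message, and let $p$ be the conditional law of $S_t$. An edge $\{s,s^i\}$ of the hypercube has mass $m=p(s)+p(s^i)$. Write $mq$ for the probability of its lighter end, breaking ties arbitrarily. Thus, in the converse proofs, $q\le1/2$ varies from edge to edge.

Let $\lambda mF$ be the repair flux from the lighter end to the heavier end, summed over auxiliary states and repair channels, and let $\lambda mB$ be the reverse flux. Set

$$n=1-2q,\qquad x=h'(q)=\ln\frac{1-q}{q}\ge0,\qquad j=\max(F-B,0).$$

The rate cap gives $0\le j\le F\le\rho q$. The edge masses sum to $M$. We write $\langle\cdot\rangle_t$ for the average over the uniform message and over edges with weights $m/M$.

These quantities are well defined. Integrating $\dot p(s)\ge\lambda\sum_ip(s^i)-M(\lambda+r)p(s)$ gives $p(s)\ge(e^{-(\lambda+r)t}\sinh\lambda t)^M$. Hence $q>0$, $x$ is integrable in time, and $H(S_t\mid X)$ is absolutely continuous on $[0,\tau]$.

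Let $S_{-i}$ denote all bits except bit $i$. By the chain rule, and because conditioning reduces entropy,

$$\langle h(q)\rangle_t=\frac1M\sum_iH(S_i\mid S_{-i},X)\le\frac{H(S_t\mid X)}M\le\ln2-\frac{I(X;S_t)}M. \tag{11}$$

The net current from the heavier to the lighter end of an edge is $\lambda m(n-F+B)$. Its contribution to the entropy derivative is this current multiplied by $x$. Therefore

$$\frac1{\lambda M}\frac{d}{dt}H(S_t\mid X)=\langle(n-F+B)x\rangle_t\ge\langle(n-j)x\rangle_t. \tag{12}$$

Let $\Sigma_{Z|X}$ be the entropy production computed conditionally on the message and then averaged over it. The log-sum inequality[11] says that $(F-B)\ln(F/B)$ is subadditive in the pair $(F,B)$. Merging auxiliary states and repair channels therefore gives a lower bound. In units of $\lambda m$, noise then contributes $nx$ on each edge and repair contributes $(F-B)\ln(F/B)\ge0$. When $j>0$, we have $B/F=1-j/F\le1-j/(\rho q)$. Thus

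$$\frac{\dot\Sigma_{Z|X}}{\lambda M}\ge\left\langle nx+j\ln\frac{\rho q}{\rho q-j}\right\rangle_t, \tag{13}$$

where the value $+\infty$ is allowed.

Finally, entropy production is the change in system entropy plus the mean entropy flow to the environment. The flow is linear in the initial distribution, since all messages share one generator (compare ref. 12). Conditioning on the message affects only the system term, so

$$\Sigma_Z=\Sigma_{Z|X}+\Delta I(X;Z). \tag{14}$$

## Capacity converse

The concave function $h$ lies below its tangent at $q$:

$$h(a)-h(q)\le(a-q)x,\qquad 0\le a\le1. \tag{15}$$

The cap $j\le\rho q$ gives $n-j\ge(2+\rho)(q_*-q)$. Applying (12), then (15) with $a=q_*$, and then (11), we obtain

$$-\dot D\ge(2\lambda+r)\langle(q_*-q)x\rangle_t\ge(2\lambda+r)\big[h(q_*)-\langle h(q)\rangle_t\big]\ge(2\lambda+r)(D-D_*).$$

Integration proves (2). If the decoding error probability at time $t$ is at most $\varepsilon$, Fano's inequality[11] gives

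$$I(X;S_t)\ge(1-\varepsilon)K\ln2-\ln2. \tag{16}$$

Since $I(X;S_\tau)\le MD(\tau)$, every reliable sequence has $R\le R_*$.

## Dissipation converse

Assume the hypothesis of (6). Put $q_0=q_{R_0}$, let $n_0$ and $x_0$ be the values of $n$ and $x$ at $q_0$, and define

$$k_0=\frac{n_0}{\rho q_0},\qquad g(k)=\sum_{\ell\ge1}\frac{k^{\ell+1}}{\ell},\qquad\theta=\frac{g'(k_0)}{x_0}.$$

Here $0<k_0<1$, because $q_*<q_0<1/2$. The function $g$ is convex on $[0,\infty)$. It equals $-k\ln(1-k)$ for $k<1$ and is infinite otherwise.

Let $\langle\cdot\rangle$ denote the time average of $\langle\cdot\rangle_t$, and set $N=\langle nx\rangle$ and $J=\langle jx\rangle$. Equations (11) and (12) give

$$\langle h(q)\rangle\le h(q_0),\qquad N-J\le\frac{\Delta H(S\mid X)}{\lambda M\tau}. \tag{17}$$

*The noise term.* From $d(nx)/dq=-2x-2\sinh x$ and $dh/dq=x$ we get $d(nx)/dh=-2-2\sinh(x)/x$. As $h$ increases, $x$ decreases, so $nx$ is a decreasing convex function of $h$, as in Theorem 4 of ref. 8. Jensen's inequality and (17) yield

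$$N\ge n_0x_0>0. \tag{18}$$

*The effective error probability.* Since $\langle x\rangle\ge N>0$, we may define

$$\bar q=\frac{\langle qx\rangle}{\langle x\rangle}\in(0,\tfrac12],\qquad\bar x=\ln\frac{1-\bar q}{\bar q}.$$

With $a=\bar q$, the right-hand side of (15) averages to zero. Hence $h(\bar q)\le\langle h(q)\rangle\le h(q_0)$, so $\bar q\le q_0$ and $\bar x\ge x_0$. This is Slater's argument[6].

The function $q\mapsto qx$ is concave, because its derivative $x-1/(1-q)$ decreases. Jensen's inequality for the average weighted by $x$ gives $\langle qx^2\rangle\le\bar q\bar x\langle x\rangle$. Also $N=(1-2\bar q)\langle x\rangle=\bar q(e^{\bar x}-1)\langle x\rangle$. Both $1/(e^x-1)$ and $x/(e^x-1)$ decrease in $x$, so

$$\frac{\langle qx\rangle}N=\frac1{e^{\bar x}-1}\le\frac{q_0}{n_0},\qquad\frac{\langle qx^2\rangle}N\le\frac{\bar x}{e^{\bar x}-1}\le\frac{q_0x_0}{n_0}. \tag{19}$$

*The repair term.* For each integer $\ell\ge1$, the product $jx$ is the geometric mean of $\ell+1$ factors: $j^{\ell+1}/q^\ell$, $qx^2$, and $\ell-1$ copies of $qx$. Hölder's inequality and (19) give

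$$J^{\ell+1}\le\left\langle\frac{j^{\ell+1}}{q^\ell}\right\rangle\langle qx^2\rangle\langle qx\rangle^{\ell-1}\le\left\langle\frac{j^{\ell+1}}{q^\ell}\right\rangle x_0\left(\frac{q_0N}{n_0}\right)^{\ell}. \tag{20}$$

(Supplementary Note 3 of ref. 5 uses the case $\ell=1$, with $qx^2$ replaced by its maximum, to obtain a weaker bound.) Expand the logarithm in (13), apply (20) to each nonnegative term, and bound $g$ by its tangent at $k_0$:

$$
\begin{aligned}
\left\langle j\ln\frac{\rho q}{\rho q-j}\right\rangle
&=\sum_{\ell\ge1}\frac1{\ell\rho^\ell}\left\langle\frac{j^{\ell+1}}{q^\ell}\right\rangle
\ge\frac N{k_0x_0}\,g\!\left(\frac{k_0J}N\right)\\
&\ge\frac N{x_0}\ln\frac1{1-k_0}-\theta(N-J).
\end{aligned}
$$

Adding the noise term $N$, we find

$$\frac{\Sigma_{Z|X}}{\lambda M\tau}\ge\frac N{x_0}\left[x_0+\ln\frac1{1-k_0}\right]-\theta(N-J).$$

The bracket is positive and equals $\psi(q_0)/n_0$. By (18), the first term is therefore at least $\Psi_\rho(R_0)$. Equations (17) and (14) now prove (6).

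Consider a sequence reliable at density $R\in(0,R_*]$, and fix $0<R_0<R$. By (16), the hypothesis of (6) holds for all large $M$. The two boundary terms have total magnitude at most $(\theta M+K)\ln2=o(\lambda M\tau)$. Thus $\liminf\Sigma_Z/(\lambda M\tau)\ge\Psi_\rho(R_0)$. Letting $R_0\uparrow R$ proves the lower bound in (3), and proves divergence when $R=R_*$.

## Coded memory and finite-size bounds

Now $q$ is again the fixed design parameter. Call an edge *level* if $d$ takes the same value at both ends. Under $\pi$, the ends of a level edge have equal probabilities and equal rates, so neither channel carries a current.

On every other edge, $d$ changes by one and the mass is split in the ratio $(1-q):q$. By (7), noise and repair carry opposite currents of size $\lambda(1-2q)$ per unit mass. This proves that $\pi$ is stationary. The entropy production per unit mass on such an edge is

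$$\lambda(1-2q)\left[\ln\frac{1-q}q+\ln\frac{rq}{b(1-q)}\right]=\lambda\psi(q).$$

The total edge mass is $M$. An edge whose ends decode to the same codeword cannot be level, so level edges have total mass at most $M\beta$. This proves the first part of (9).

Let $\mathcal L$ be the set of leaders and $E$ a vector of independent Bernoulli$(q)$ bits, so that $P_e=\Pr(E\notin\mathcal L)$. By (8), under $\pi$ the codeword $\hat X(S)$ is uniform, and the leader is independent of it with the law of $E$ given $E\in\mathcal L$. Encoding a uniform message therefore starts the memory in $\pi$, correctly decoded, and $\Sigma_Z=\sigma_{\rm ss}\tau$.

Each bit flips at total rate at most $\lambda+r$. By stationarity, the expected number of decoder changes is at most $M(\lambda+r)\tau\beta$. Markov's inequality gives the second part of (9).

Flipping bit $i$ changes the decoded word exactly when it takes the leader out of $\mathcal L$. One flip changes the Bernoulli probability of any vector by a factor of at most $(1-q)/q$. For each $i$, it follows that

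$$\Pr(E^i\notin\mathcal L\mid E\in\mathcal L)\le\frac{\Pr(E^i\notin\mathcal L)}{1-P_e}\le\frac{1-q}q\,\frac{P_e}{1-P_e},$$

which proves (10).

## Choice of code and blockwise repair

We recall the classical random-coding estimate[10]. Fix $a\in(q,q_R)$ and put $K=\lfloor RM\rfloor$. Take as the code any $K$-dimensional subspace of the kernel of a uniformly random binary $(M-K)\times M$ matrix.

If $E\notin\mathcal L$, then either $E$ has weight above $aM$, or another vector of weight at most $aM$ has the same image under the matrix. The first event has probability at most $e^{-2(a-q)^2M}$ by Hoeffding's inequality[13]. There are at most $2^{Mh_2(a)}$ candidates for the second, and each matches with probability $2^{K-M}$. Some code therefore has

$$P_e\le e^{-2(a-q)^2M}+2^{-M(1-R-h_2(a))}.$$

Since $h_2(a)<1-R$, equation (10) gives $\beta\le e^{-cM}$ for some $c>0$ and all large $M$.

By (9), these memories are reliable at density $R$ whenever $\lambda\tau\to\infty$ with $\lambda\tau\le e^{c'M}$ for a fixed $c'<c$. This completes the proof of (1). Their normalized dissipation is at most $\psi(q)$, and letting $q\uparrow q_R$ completes the proof of (3). For polynomial storage times, letting $q$ increase sufficiently slowly with $M$ gives a single reliable sequence whose normalized dissipation converges to $\Psi_\rho(R)$.

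Finally, fix $q$ and suppose that $\lambda\tau=O(M^\gamma)$ for some $\gamma>0$. Use $\lfloor M/L\rfloor$ independent copies of the memory of length $L=\lceil(\gamma+2)c^{-1}\ln M\rceil$. Leave the remaining bits uniform and unrepaired, so that they produce no entropy. The density tends to $R$, and the normalized dissipation is at most $\psi(q)$ by additivity. A union bound over the blocks gives $P_{\rm fail}\le M(\lambda+r)\tau e^{-cL}=O(1/M)$.
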